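\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cost}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Local posterior contraction and minimax rates for mixed-scale densities with unbounded counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rounding priors are known to give nearly optimal rates when the discrete variables have finitely many levels, but much less is known for unbounded counts. We prove a local contraction theorem for a class of rounded Dirichlet process location-scale mixtures of Gaussians. Simultaneously over blocks of the sample space, the posterior error on a block is controlled by how hard the true density is to approximate near that block. We also find the exact minimax rates, in $L_1$ and in Hellinger distance, over anisotropic mixed-scale classes with arbitrary count probabilities. Given a moment of any positive order, one fixed prior attains both rates up to logarithmic factors. For heavy-tailed counts its $L_1$ rate is polynomially faster than any rate that the usual global prior mass condition can deliver over the class, whichever prior is used.
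\end{abstract}

{\center \textbf{Keywords: }}
Adaptation; Dirichlet process; Heavy tails; Local contraction; Minimax rate; Mixed discrete and continuous

\section{Introduction}

This paper concerns the rate at which a joint density of continuous, ordinal and count variables can be learned when the counts have no upper bound. On the frequentist side, \citet{efro} showed that discrete variables with a fixed finite support leave the optimal rate of the continuous part unchanged. Unbounded supports have been studied for each scale separately. The $L_1$ error of the empirical estimate of a probability vector $\pi$ is governed by $\sum_k\min\{\pi_k,(\pi_k/n)^{1/2}\}$ \citep{bere,cohe}, and \citet{gold} describe how tails affect minimax rates for continuous densities.

On the Bayesian side, \citet{cd15} obtain a mixed-scale prior by rounding a latent continuous vector, extending \citet{cd11}. Their Theorem~2 turns the entropy, sieve and prior mass conditions of \citet{ggv}, imposed on the latent prior, into one global rate for both the $L_1$ and the Hellinger distance. They identify the minimax rate for finite supports and leave it open for counts. The closest later work is that of \citet{np}. For finite grids that may grow with $n$, and exponential tails, they prove that a rounded finite mixture is minimax up to logarithms. Heavy tails are a recognized difficulty for Gaussian mixtures even without rounding. They are posed as an open problem by \citet{cdb} and studied in regression by \citet{nr}, while \citet{br} treat the half-line with gamma kernels.

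With heavy-tailed counts, the Hellinger error comes mostly from the many rare levels, whereas the $L_1$ error may still come from the frequent ones. A global theorem cannot exclude that the error due to the rare levels spreads over the whole sample space. We prove that it does not spread, for rounded Dirichlet process mixtures whose base measure has polynomial tails and bounded scales. The theorem needs only a prior mass or approximation bound on each block, and its conclusion holds block by block. We then determine the minimax rates for arbitrary count probabilities and show that the posterior attains them adaptively, up to logarithms. The rate of \citet{np} appears as the case of a single block. For one twice differentiable continuous variable and one count with $\pi_k\asymp k^{-2}$, we obtain the optimal $L_1$ exponent $2/5$, while no application of the theorem of \citet{cd15} to this class can give an exponent above $1/4$.

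Local error bounds, and the idea of summing them, also appear in \citet{npmle} for maximum likelihood in mixture models such as univariate Gaussian location mixtures. Here the truth need not be a mixture, each component has its own covariance matrix, and the object of study is the posterior. Our proof combines a correlation inequality for the gamma process with the hole-filling iteration of elliptic regularity theory \citep{widman}.

Notation is collected in Section~2 and the prior is described in Section~3. Section~4 states the local theorem and the minimax results, and Section~5 specializes them to power-law counts. Proofs are in the Appendix.

\section{Preliminaries and notation}

An observation is $y=(y_1,y_2)$, where $y_1\in\R^{p_1}$ and $y_2$ consists of $p_2$ discrete variables, each with finitely many levels or with values in $\{0,1,\dots\}$. Put $p=p_1+p_2$. The sample space $\Omega$ carries the product $\mu$ of Lebesgue and counting measure. The data $Y=(Y_1,\dots,Y_n)$ are independent with law $P_0$ and density $f_0$. For nonnegative integrable $u,v$ and $B\subseteq\Omega$, let
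\[
\|u-v\|=\int|u-v|\,d\mu,\qquad H_B^2(u,v)=\int_B(\sqrt u-\sqrt v)^2d\mu,\qquad H=H_\Omega .
\]
We use freely that $H^2(u,v)\le\|u-v\|$ and $H^2(\sum u_l,\sum v_l)\le\sum H^2(u_l,v_l)$. Also, rescaling $u$ to have integral one at most doubles its distance from a density, in either metric. A box is a product of intervals, possibly unbounded. For matrices, $\|\cdot\|$ is the spectral norm and $\preceq$ the semidefinite order.

\section{Rounding prior}

For each discrete coordinate, partition $\R$ into intervals of positive length, called cells, one for each level. A latent vector $z\in\R^p$ is rounded by keeping its first $p_1$ coordinates and recording the cells of the others. Writing $A_{y_2}$ for the product of the cells of $y_2$, a latent function $u^*$ induces
\[
g(u^*)(y)=\int_{A_{y_2}}u^*(y_1,z_2)\,dz_2 .
\]
The map $g$ is linear and positive, preserves integrals, and increases neither distance. One-to-one links for the continuous coordinates leave both distances unchanged, so we omit them.

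Fix $\bar\sigma>0$, let $\Theta=\{(\xi,\Sigma):\xi\in\R^p,\ 0\prec\Sigma\prec\bar\sigma^2I_p\}$, and let $\phi_\theta$ be the $N(\xi,\Sigma)$ density. The prior $\Pi$ is the law of
\begin{equation}
f=g(f^*),\qquad f^*=\int\phi_\theta\,dG(\theta),\qquad G\sim DP(\alpha G_0).
\label{eq:prior}
\end{equation}
Put $\kappa(\theta)=1+|\xi|+\|\Sigma^{-1}\|+\|(\bar\sigma^2I_p-\Sigma)^{-1}\|$. We assume throughout that, for some $a,c_0>0$ and $b\ge1$,
\begin{equation}
G_0\text{ has a Lebesgue density at least }c_0\kappa^{-b}\text{ on }\Theta,\qquad\int\kappa^a\,dG_0<\infty .
\label{eq:base}
\end{equation}
For instance, $\xi$ may be multivariate Student and $\Sigma$ an independent Wishart matrix with at least $p+1$ degrees of freedom, conditioned on $\Sigma\prec\bar\sigma^2I_p$. The latent prior does not depend on $n$.

To localize, partition each latent axis into intervals of length at least one, numbered in order by consecutive integers. On a discrete axis these intervals must be unions of cells. Their products $B_k$, $k\in\mathcal K\subseteq\Z^p$, are called blocks, and are identified with their images in $\Omega$. Blocks belong to the analysis and not to the prior. The choice of a single block is always allowed.

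\section{Theoretical properties}

Our only global assumption is that $f_0=g(f_0^*)$ for a density $f_0^*$ with
\begin{equation}
\int f_0^*(z)\{f_0^*(z)^\nu+|z|^\nu\}\,dz\le C_0\qquad\text{for some }\nu>0 .
\label{eq:moment}
\end{equation}
A Gaussian sum is a finite, possibly empty, sum $v=\sum_lw_l\phi_{\theta_l}$ with $w_l>0$ and $\theta_l\in\Theta$. Its size is $S(v)=\sum_l\log\{n\kappa(\theta_l)\}$. We measure the difficulty of block $k$ by
\[
D_k=\inf_v\big\{S(v)+nH^2(f_01_{B_k},g(v))\big\},
\]
a local version of the index of resolvability of \citet{bc}. For $n\ge3$ we have $\min\{1,nP_0(B_k)\}\le D_k\le nP_0(B_k)$. Let
\[
\Lambda_n=(\log n)^{6p+5},\qquad D_k^+=\sum_{|k'-k|_\infty\le\Lambda_n}D_{k'} .
\]
The first lemma bounds $D_k$ by a prior mass condition on that block alone. Since $g$ does not increase $H_{B_k}$, the condition may be checked for the latent prior.

\begin{lemma}\label{lem:mass}
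Let $n$ exceed a constant depending only on the latent prior. If $n\epsilon^2\ge1$ and $\Pi\{f:H_{B_k}(f,f_0)\le\epsilon\}\ge e^{-n\epsilon^2}$, then $D_k\le\Lambda_nn\epsilon^2$.
\end{lemma}

Our main result is the following.

\begin{theorem}\label{th:local}
Assume \eqref{eq:prior}--\eqref{eq:moment}. There is $n_0$, depending only on the latent prior, $\nu$ and $C_0$, such that the following holds for all $n\ge n_0$ and all choices of cells and blocks. The set $U$ of densities $f$ satisfying
\begin{itemize}
\item[$(i)$] $H_{B_k}^2(f,f_0)\le\Lambda_nD_k^+/n$ for every $k$ with $nP_0(B_k)\ge1$,
\item[$(ii)$] $\|f-f_0\|\le4\sum_k\{\Lambda_nP_0(B_k)D_k^+/n\}^{1/2}$,
\item[$(iii)$] $H^2(f,f_0)\le\Lambda_n\sum_kD_k/n$
\end{itemize}
has $E_{f_0}\Pi(U^C\mid Y)\le2/n$.
\end{theorem}

\begin{remark}
With a single block, Lemma~\ref{lem:mass} and Theorem~\ref{th:local} give the conclusion of Theorem~2 of \citet{cd15} for our prior under \eqref{eq:moment}, up to logarithms, without their entropy and sieve conditions. With many blocks, the bound $(i)$ is unaffected by the roughness of $f_0$ far from $B_k$.
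\end{remark}

We now define the classes over which these bounds are optimal. Let $\mathcal K=\prod_j\mathcal K_j$, where $\mathcal K_j=\Z$ for a continuous coordinate, and $\mathcal K_j$ is $\{0,1,\dots\}$ or an initial segment of it for a discrete one. On a discrete axis divide $[i,i+1)$, $i\in\mathcal K_j$, into $N_{j,i}$ equal cells. Extend the first cell of the axis to $-\infty$ and the last, if there is one, to $+\infty$. On a continuous axis put $N_{j,i}=\infty$. The block $B_k$ is the cube $Q_k=k+[0,1)^p$, extended in the same way.

For $N_{j,i}=1$ these are the integer thresholds of \citet{cd15}, and the classes below impose no smoothness across levels. For $N_{j,i}=2i+1$ they impose smoothness over windows of about $\sqrt y$ levels around a count $y$.

Let $\pi$ be any probability vector on $\mathcal K$, let $\beta\in(0,\infty)^p$ and $L\ge2$. The class $\mathcal F(\pi,\beta,L)$ consists of the densities $g(f^*)$ such that $f^*$ vanishes off the cubes and
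\[
f^*(k+x)=\pi_ku_k(x),\qquad x\in[0,1)^p,\quad k\in\mathcal K,
\]
where $u_k\ge1/L$ and every section $x_j\mapsto u_k(x)$ has $\beta_j$-H\"older norm at most $L$. This norm is the maximum of the suprema of the derivatives of orders $0,\dots,\lceil\beta_j\rceil-1$ and the H\"older seminorm of the last of them. In particular $u_k\le L$.

Set $\epsilon_k=1$ if $n\pi_k\le1$. Otherwise let $\epsilon_k$ be the unique root in $(0,1)$ of
\begin{equation}
n\pi_k\epsilon^2=\prod_{j=1}^p\min\{N_{j,k_j},\epsilon^{-1/\beta_j}\}.
\label{eq:root}
\end{equation}
Define
\[
\varepsilon_{1,n}=\sum_k\pi_k\epsilon_k,\qquad\varepsilon_{H,n}=\Big(\sum_k\pi_k\epsilon_k^2\Big)^{1/2}.
\]
The next theorem shows that these are the minimax rates, with no logarithmic gap.

\begin{theorem}\label{th:minimax}
Let $p_1\ge1$. There are $c,C>0$, depending only on $p,\beta,L$, such that for all $n$, $\pi$ and $(N_{j,i})$, with suprema over $f_0\in\mathcal F(\pi,\beta,L)$:
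\begin{itemize}
\item[$(iv)$] every density estimator $\hat f$ satisfies
\[
\sup P_{f_0}(\|\hat f-f_0\|\ge c\,\varepsilon_{1,n})\ge\tfrac18,\qquad
\sup P_{f_0}(H(\hat f,f_0)\ge c\,\varepsilon_{H,n})\ge\tfrac18;
\]
\item[$(v)$] some density estimator satisfies
\[
\sup E_{f_0}\|\hat f-f_0\|\le C\varepsilon_{1,n},\qquad\sup E_{f_0}H^2(\hat f,f_0)\le C\varepsilon_{H,n}^2 .
\]
\end{itemize}
\end{theorem}

The estimator in $(v)$ uses $\pi$, $\beta$ and $L$. The posterior needs none of them.

\begin{theorem}\label{th:adapt}
Suppose that $\sum_k\pi_k|k|^\nu\le C_0$ for some $\nu>0$, and that $N_{j,i'}\le(1+|i-i'|)^{c_1}N_{j,i}$ for all $j,i,i'$ and some $c_1\ge0$. There are $t=t(p,c_1)$ and $n_0$ such that, for $n\ge n_0$ and all $f_0\in\mathcal F(\pi,\beta,L)$,
\[
E_{f_0}\Pi\big(\|f-f_0\|>\varepsilon_{1,n}\log^tn\ \text{ or }\ H(f,f_0)>\varepsilon_{H,n}\log^tn\mid Y\big)\le2/n .
\]
Here $n_0$ depends only on the latent prior and $\beta,L,\nu,C_0,c_1$, so that $\pi$ and the cells may vary with $n$.
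\end{theorem}

\begin{remark}\label{rem:global}
The global prior mass condition cannot give a rate below $\varepsilon_{H,n}$. Suppose that $p_1\ge1$ and that some prior $\Pi'$ satisfies the prior mass condition in Theorem~2 of \citet{cd15}, with the same rate $\delta_n$ and constant $C$ throughout $\mathcal F(\pi,\beta,L)$. Then $\Pi'\{d_{KL}(f_0,f)\le\delta_n^2\}\ge e^{-Cn\delta_n^2}$, where $d_{KL}$ is the Kullback--Leibler divergence. By Jensen's inequality the divergence of the marginal law of $Y$ from $P_0^n$ is at most $(1+C)n\delta_n^2$. By the chain rule and convexity, the average $\hat f$ of the $n$ successive predictive densities has $E_{f_0}H^2(\hat f,f_0)\le(1+C)\delta_n^2$, as in \citet{yb}. Hence $\delta_n\gtrsim\varepsilon_{H,n}$ by $(iv)$.
\end{remark}

\begin{example}
Let each discrete axis have $\mathcal K_j=\{0\}$ and $N_j$ cells, and let $\pi$ be a point mass. For a set $\mathcal J$ of discrete coordinates put $N_{\mathcal J}=\prod_{j\in\mathcal J}N_j$. Solving \eqref{eq:root} gives
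\[
\varepsilon_{1,n}=\varepsilon_{H,n}=\min_{\mathcal J}\,(N_{\mathcal J}/n)^{1/(2+\sum_{j\notin\mathcal J}1/\beta_j)},
\]
which is the rate of \citet{np}. Their regularity conditions are formulated differently from ours.
\end{example}

These results have three limitations. Unlike the theorem of \citet{cd15}, they concern one family of latent priors, and \eqref{eq:base} excludes the normal-inverse-Wishart base measure. The powers of $\log n$ are large and are not claimed to be sharp. Finally, Theorems~\ref{th:minimax} and~\ref{th:adapt}, though not Theorem~\ref{th:local}, require the latent density to be comparable to $\pi_k$ on $Q_k$.

\section{Application to heavy-tailed counts}

Take $p_1,p_2\ge1$, integer thresholds, and $f_0(y_1,k)=\pi_kf_0(y_1\mid k)$ for $k\in\{0,1,\dots\}^{p_2}$. Let the conditional densities be supported on $[0,1)^{p_1}$, at least $1/L$ there, and $\beta$-H\"older with norm at most $L$ in each coordinate. They need not be related to each other. With $\omega=\beta/(2\beta+p_1)$, the minimax $L_1$ rate is
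\[
\varepsilon_{1,n}=\sum_k\pi_k\min\{1,(n\pi_k)^{-\omega}\}.
\]
Thus the rate $n^{-\omega}$ found by \citet{cd15} for finite supports persists for counts if and only if $\sum_k\pi_k^{1-\omega}<\infty$.

Now let $\pi_k\asymp(1+|k|)^{-p_2-\tau}$ with $\tau>0$, and put $\zeta=\tau/(\tau+p_2)$. Splitting the sums at $|k|=n^{1/(p_2+\tau)}$ gives
\[
\varepsilon_{1,n}\asymp n^{-\min(\omega,\zeta)},\qquad\varepsilon_{H,n}\asymp n^{-\min(\omega,\zeta/2)},
\]
with an extra factor $\log n$, respectively $\sqrt{\log n}$, when the two exponents in the minimum agree. By Theorem~\ref{th:adapt} and Remark~\ref{rem:global}, the posterior $L_1$ rate beats every rate available from the global theorem by a power of $n$ whenever $\tau<2\beta p_2/p_1$. Table~\ref{tab} gives some values.

\begin{table}[ht]
\centering
\caption{Minimax exponents for $p_1=p_2=1$ and $\beta=2$. The posterior attains both rows. The global theorem cannot exceed the second row in either metric.}
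\label{tab}
\begin{tabular}{lcccc}
\hline
&$\tau=1/2$&$\tau=1$&$\tau=2$&$\tau>4$\\
\hline
$L_1$&$1/3$&$2/5$&$2/5$&$2/5$\\
Hellinger&$1/6$&$1/4$&$1/3$&$2/5$\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{th:local} also covers the conditional densities, which are often the quantities reported in practice. Use the blocks $\R^{p_1}\times\{k\}$. When $n\pi_k\ge1$, the bound \eqref{eq:Dk} in the Appendix and the power law show that $D_k^+$ is at most $(n\pi_k)^{1-2\omega}$ times a power of $\log n$. Dividing $(i)$ by $\pi_k$ and normalizing, we find that for some $t$, with posterior probability tending to one,
\[
H\{f(\cdot\mid k),f_0(\cdot\mid k)\}\le(n\pi_k)^{-\omega}\log^tn\qquad\text{for all $k$ with }n\pi_k\ge1 .
\]
Up to logarithms, each level is estimated at the rate belonging to its own sample size.

\appendix
\section{Proofs}

Write $\ell=\log n$. Except in Lemma~\ref{lem:poly} and the proof of Theorem~\ref{th:minimax}, $n$ is large. The constants $c,C$ may change from line to line, and never depend on $n$, $\theta$, $k$, the cells or the blocks.

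\begin{proof}[Proof of Theorem~\ref{th:local}]
We need four lemmas. The first two show that a Gaussian component can be cut along the boundary of a box at a small price. The third bounds the effect of additional components on a marginal likelihood. The fourth compares the posterior with one that uses only the data in a box.

The first lemma uses the trapezoidal rule on a logarithmic scale, a device familiar from the approximation of powers by exponential sums \citep{bm}.

\begin{lemma}\label{lem:psi}
Fix integers $0\le s\le\bar s$. Let $\eta>0$ be small enough and $T=\log(1/\eta)$. There is a positive combination $\psi_s$ of at most $7T^3$ functions $\exp\{-(tx-T)^2/2\}$, with $\eta^3\le t\le\eta^{-3}$, such that
\begin{align*}
\psi_s(x)&\ge(1-\eta)x^s&&(\eta\le x\le1),\\
\psi_s(x)&\le(1+\eta)x^s+\eta&&(x>0),\\
\psi_s(x)&\le\eta(1+|x|)^{-\bar s-2}&&(x\le0).
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
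Let $F(u)=u^{-s}e^{-(u-T)^2/2}(1-e^{-Tu})^{s+1}$ and $c_T=\int_0^\infty F(u)\,du/u$. Integration over $[T,T+1]$ gives $c_T\ge cT^{-s-1}$. If $|\arg u|\le1/T$ and $T\ge3$, then $|1-e^{-Tu}|\le T|u|$ and
\[
\mathrm{Re}\,(u-T)^2\ge(|u|-T)^2-2|u|^2/T^2\ge(|u|-T)^2/2-4 .
\]
Therefore
\begin{equation}
|F(u)|\le e^2T^{s+1}|u|\,e^{-(|u|-T)^2/4}.
\label{eq:F}
\end{equation}
We use Theorem~5.1 of \citet{tw}. If a function is analytic in a horizontal strip of half-width $d$ about $\R$, tends to zero uniformly at its ends, and has $L_1$ norm at most $M$ on each horizontal line, then its trapezoidal sum with step $\Delta$ differs from its integral by at most $2M/(e^{2\pi d/\Delta}-1)$. By \eqref{eq:F} this applies to $w\mapsto F(xe^w)$, for any $x>0$, with $d=1/T$, $\Delta=T^{-2}$ and $M=CT^{s+1}$. With $t_l=e^{l\Delta}$ we get
\[
\Big|\frac\Delta{c_T}\sum_{l\in\Z}F(t_lx)-1\Big|\le CT^{2s+2}\eta^{2\pi}\le\eta/2 .
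\]
For real $u>0$, \eqref{eq:F} gives $F(u)\le CT^{s+1}u$, and also $F(u)\le CT^{s+1}/u$ when $u\ge2T$. Hence, for $\eta\le x\le1$, the terms with $|l|\Delta>3T$ contribute at most $CT^{2s+2}\eta^2\le\eta/2$. Define
\[
\psi_s(x)=\frac\Delta{c_T}\sum_{|l|\Delta\le3T}t_l^{-s}e^{-(t_lx-T)^2/2}.
\]
For $x>0$,
\[
0\le t_l^{-s}e^{-(t_lx-T)^2/2}-x^sF(t_lx)\le(s+1)\eta^{-3s}e^{-T^2/2}.
\]
For $x\le0$, each summand is at most $\eta^{-3s}e^{-T^2/2}e^{-\eta^6x^2/2}$. Since $e^{-T^2/2}$ is smaller than any fixed power of $\eta$, the three bounds follow.
\end{proof}

Let $m^*=\int\phi_\theta\,dG_0$. With $\sigma_j^2=\Sigma_{jj}$, let $\tilde\phi_\theta$ be $\phi_\theta$ multiplied by the indicator of $\prod_j[\xi_j-\ell\sigma_j,\xi_j+\ell\sigma_j]$, so that
\begin{equation}
\int(\phi_\theta-\tilde\phi_\theta)\le2pe^{-\ell^2/2}.
\label{eq:trunc}
\end{equation}

\begin{lemma}\label{lem:kernel}
We have $m^*(z)\ge c(1+|z|)^{-b}$. For every $\theta\in\Theta$, with $\kappa=\kappa(\theta)$:
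\begin{itemize}
\item[(a)] $\phi_\theta\le n\kappa^{b+p}m^*$.
\item[(b)] There is a Euclidean ball $U_\theta\subset\Theta$, with radius and $G_0$-measure at least $(n\kappa)^{-C}$, on which $\kappa(\theta')\le2\kappa$ and $\phi_\theta\le(1+n^{-2})\phi_{\theta'}$.
\item[(c)] If $E$ is a box or the complement of a box, there is a Gaussian sum $v\ge\tilde\phi_\theta1_E$ with $\int v\le\int_E\phi_\theta+1/n$ and $S(v)\le C\ell^{6p}\log(n\kappa)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
For the bound on $m^*$, integrate over $|\xi-z|\le1$ and $\Sigma$ near $\bar\sigma^2I_p/2$. Part (a) then follows from $\phi_\theta(z)\le\kappa^{p/2}\exp\{-|z-\xi|^2/(2\bar\sigma^2)\}$ and $1+|z|\le\kappa(1+|z-\xi|)$.

For (b) let $\delta=1/(4pn^2\kappa)$. The conditions $|\xi'-\xi|\le\delta$ and $\delta I_p\preceq\Sigma'-\Sigma\preceq2\delta I_p$ hold on a ball of radius $\delta/2$, with the Frobenius norm on matrices. They imply $\theta'\in\Theta$, $\kappa(\theta')\le2\kappa$ and
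\[
\sup\frac{\phi_\theta}{\phi_{\theta'}}=\Big(\frac{\det\Sigma'}{\det\Sigma}\Big)^{1/2}e^{(\xi-\xi')^T(\Sigma'-\Sigma)^{-1}(\xi-\xi')/2}\le e^{p\delta\kappa+\delta/2}\le1+n^{-2}.
\]
The bound on the measure follows from \eqref{eq:base}.

For (c), the intersection of $E$ with the support of $\tilde\phi_\theta$ is a disjoint union of at most $2p$ boxes. For one of them, with endpoints $a_j\le a_j'$, take $\eta=n^{-2}$ and
\[
\chi(z)=(1-\eta)^{-2p}\prod_j\psi_0\Big(\eta+\frac{z_j-a_j}{4\ell\sigma_j}\Big)\psi_0\Big(\eta+\frac{a_j'-z_j}{4\ell\sigma_j}\Big).
\]
Then $\chi\ge1$ on the box and $\chi\le1+C\eta$ everywhere. Outside the box enlarged by $4\eta\ell\sigma_j$ in each direction $j$, we have $\chi\le C\eta$. The enlargement adds $\phi_\theta$-mass at most $C\eta\ell$. So the sum $v$ of the functions $\chi\phi_\theta$ has the first two properties.

Expanding the products writes $v$ as a positive combination of at most $C\ell^{6p}$ normal densities, each with covariance $\Sigma'\preceq\Sigma$. Since $\sigma_j^{-2}\le\kappa$, the quadratic and linear coefficients in their exponents are bounded by $(n\kappa)^C$. The same is then true of their means. Thus each has $\theta'\in\Theta$ and $\kappa(\theta')\le(n\kappa)^C$.
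\end{proof}

\emph{The gamma process.} Let $m=g(m^*)$, $K_\theta=g(\phi_\theta)$ and $\tilde K_\theta=g(\tilde\phi_\theta)$. For a finite discrete measure $\gamma=\sum_lw_l\delta_{\theta_l}$ put $|\gamma|=\sum_lw_l$, $f_\gamma=\sum_lw_lK_{\theta_l}$ and $\tilde f_\gamma=\sum_lw_l\tilde K_{\theta_l}$. Define its cost by
\[
\cost(\gamma)=\sum_lc(w_l,\theta_l),\qquad c(w,\theta)=\log\{1+wn^5\kappa(\theta)^{b+p+1}\}.
\]
Call an atom heavy if $wn^4\kappa^{b+p}\ge1$, and light otherwise. By concavity, $x\le\log(1+n\kappa x)$ for $x\in[0,1]$. With Lemma~\ref{lem:kernel}(a), this shows that
\begin{equation}
c(w,\theta)\ge\log(n\kappa)\ \text{ if heavy},\qquad wK_\theta\le n^{-3}c(w,\theta)\,m\ \text{ if light}.
\label{eq:heavy}
\end{equation}

Under $\PP_\lambda$, with expectation $\E_\lambda$, let the atoms $(w,\theta)$ of $\Gamma$ form a Poisson process with intensity $\alpha w^{-1}e^{-\lambda w}dw\,G_0(d\theta)$. Then $|\Gamma|$ is gamma with shape $\alpha$ and rate $\lambda$, and is independent of $\Gamma/|\Gamma|\sim DP(\alpha G_0)$ \citep{ferg}. The exponential formula for Poisson processes and $(1+x)^{1/\ell}-1\le x^{1/\ell}$ give
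\begin{equation}
\log\E_1e^{\cost(\Gamma)/\ell}\le\alpha e^5\int\kappa^{(b+p+1)/\ell}dG_0\int_0^\infty w^{1/\ell-1}e^{-w}dw\le C\ell .
\label{eq:expcost}
\end{equation}
We use two further facts about Poisson processes \citep[Theorems 4.1 and 20.4]{lp}. The Mecke equation gives, for $F\ge0$ and $A\subseteq\Theta$,
\[
\E_n[\Gamma(A)F(\Gamma)]=\alpha\int_A\int_0^\infty\E_nF(\Gamma+w\delta_\theta)\,e^{-nw}dw\,G_0(d\theta).
\]
The Harris inequality states that $\E_n[F_1F_2]\ge\E_nF_1\,\E_nF_2$ for square integrable functionals that do not decrease when atoms are added. By truncation it holds for all nonnegative functionals of this kind.

For $J\subseteq\{1,\dots,n\}$ and a function $u\ge0$ on $\Omega$ define
\[
Z_J(u)=\E_n\prod_{i\in J}(u+f_\Gamma)(Y_i),\qquad Z_J=Z_J(0),\qquad Z=Z_{\{1,\dots,n\}}.
\]
The $Z_J$ are positive. They are almost surely finite, being integrable functions of the data. The Harris inequality gives
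\begin{equation}
Z\ge Z_JZ_{J^c}.
\label{eq:harris}
\end{equation}

\begin{lemma}\label{lem:insert}
Let $W=\ell^{6p+1}$.
\begin{itemize}
\item[(a)] $Z_J(u+tm)\le e^{n^2t/\alpha}Z_J(u)$ for $t\ge0$.
\item[(b)] $Z_J(u+g(v))\le\exp\{n\int v+CS(v)\}Z_J(u)$ for any Gaussian sum with $\int v\le n$.
\item[(c)] Let the box $B$ be a union of blocks and $J=\{i:Y_i\notin B\}$. If $|\gamma|\le2$, then
\[
Z_J(\tilde f_\gamma)\le\exp\Big\{n\int_{B^c}f_\gamma+W\cost(\gamma)\Big\}Z_J .
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:insert}]
Since $\E_nf_\Gamma=\alpha m/n$, the Harris inequality gives $tm(Y_i)\E_nF\le(nt/\alpha)\E_n[f_\Gamma(Y_i)F]$ for increasing $F\ge0$. So removing $tm$ from one factor of the product costs a factor at most $1+nt/\alpha$. Doing this for every factor proves (a).

For (b) it suffices to treat $v=w\phi_\theta$ with $w\le n$. Let $F=\prod_{i\in J}(u+f_\Gamma)(Y_i)$. Given $\Gamma/|\Gamma|$, this is a polynomial in $|\Gamma|$ of degree at most $n$ with nonnegative coefficients. Hence $\E_n[|\Gamma|F]\le(1+\alpha/n)Z_J(u)$. In the Mecke equation take $A=U_\theta$ and keep only the weights above $(1+n^{-2})w$. This gives
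\[
(1+\alpha/n)Z_J(u)\ge\alpha G_0(U_\theta)\,n^{-1}e^{-nw-1}Z_J(u+wK_\theta),
\]
and (b) follows from Lemma~\ref{lem:kernel}(b).

For (c) we claim that each atom of $\gamma$ satisfies, for every $u\ge0$,
\[
Z_J(u+w\tilde K_\theta)\le\exp\Big\{nw\int_{B^c}K_\theta+Wc(w,\theta)\Big\}Z_J(u).
\]
For a light atom this follows from (a) and \eqref{eq:heavy}. For a heavy atom take $v$ from Lemma~\ref{lem:kernel}(c) with $E=B^c$. Then $w\tilde K_\theta\le g(wv)$ on $B^c$, and the claim follows from (b) and \eqref{eq:heavy}. Now add the atoms one at a time and use monotone convergence.
\end{proof}

\emph{Truncating the data.} Put $\nu'=\nu/(2b)$. By \eqref{eq:moment} and the lower bound on $m^*$, we have $\int f_0^*(f_0^*/m^*)^{\nu'}\le C$. Jensen's inequality on each $A_{y_2}$ then gives $\int f_0(f_0/m)^{\nu'}\le C$. So, with $A_0=4/\nu'$, the function $\bar f_0=f_01\{f_0\le n^{A_0}m\}$ satisfies $\|f_0-\bar f_0\|\le n^{-3}$.

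Let $\bar P$, with integral $\bar E$, be the measure with density $\prod_i\bar f_0(Y_i)$. It is $P_0^n$ restricted to an event of probability at least $1-n^{-2}$. Define
\[
\mathcal L_B(u)=e^{-n\int_Bu}\prod_{i:Y_i\in B}u(Y_i),\qquad R_B(u)=\mathcal L_B(u)/\mathcal L_B(\bar f_0).
\]
As a measure on point configurations, $\bar P$ is at most $n!\,e^nn^{-n}\le e\sqrt n$ times the law of a Poisson process with intensity $n\bar f_0$. The exponential formula therefore yields, for $s\le1$, and with $u>0$ if $s<0$,
\begin{equation}
\bar E\,R_B(u)^s\le e\sqrt n\,\exp\Big[n\int_B\{\bar f_0^{1-s}u^s-su-(1-s)\bar f_0\}\Big].
\label{eq:poisson}
\end{equation}
The right side is at most $e\sqrt n$ for $s=1$, and equals $e\sqrt n\exp\{-nH_B^2(u,\bar f_0)/2\}$ for $s=1/2$.

\emph{Truncating the posterior.} Let $\Q(d\Gamma)=Z^{-1}\prod_if_\Gamma(Y_i)\,\PP_n(d\Gamma)$. Under $\Q$ the density $f=f_\Gamma/|\Gamma|$ has law $\Pi(\cdot\mid Y)$, and $|\Gamma|$ is gamma with shape $n+\alpha$ and rate $n$. Define the smaller measure
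\[
\tilde\Q(d\Gamma)=Z^{-1}1\{n(|\Gamma|-1)^2\le\ell^2\}\prod_i\tilde f_\Gamma(Y_i)\,\PP_n(d\Gamma),
\]
under which $|\Gamma|\le2$. The indicator removes mass at most $n^{-2}$. The change of kernel removes at most $\sum_i\Q[1-\tilde f_\Gamma(Y_i)/f_\Gamma(Y_i)]$, where brackets denote integrals. Let $\Q_{-i}$ be the probability measure defined like $\Q$ without observation $i$. By \eqref{eq:harris} with $J=\{i\}$, the $i$th term is at most
\[
\frac n{\alpha m(Y_i)}\,\Q_{-i}[(f_\Gamma-\tilde f_\Gamma)(Y_i)].
\]
Integrate over $Y_i$ first, using $\bar f_0\le n^{A_0}m$ and \eqref{eq:trunc}. The result is at most $Cn^{A_0+1}e^{-\ell^2/2}$. Consequently
\[
\mathbb M(dY,d\Gamma)=\bar P(dY)\,\tilde\Q(d\Gamma)
\]
is bounded above by $P_0^n(dY)\Q(d\Gamma)$ and has total mass at least $1-3n^{-2}$.

\emph{Decoupling.} Fix $k$ with $nP_0(B_k)\ge1$. For $r\in\{0,1,\dots,\infty\}$ let $B(r)$ be the union of the blocks with $|k'-k|_\infty\le r$, which is a box. Let $D(r)\in[1,n]$ be the sum of the corresponding $D_{k'}$, and let $\Gamma_r$ consist of the atoms of $\Gamma$ with $\xi\in B(r)$.

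Put $\rho=\lceil\bar\sigma\ell\rceil+1$. Because blocks have sides at least one, the support of $\tilde\phi_\theta$ meets only blocks within index distance $\rho$ of the block containing $\xi$. For $r\ge\rho$ let
\[
\partial_r=\cost(\Gamma_{r+\rho})-\cost(\Gamma_{r-\rho})
\]
be the cost of the atoms near the boundary of $B(r)$. In particular $\partial_\infty=0$.

\begin{lemma}\label{lem:decouple}
Let $\rho\le r\le\infty$, $B=B(r)$ and $\gamma=\Gamma_{r+\rho}$. Outside a set of $\bar P$-measure at most $n^{-3}$, every measurable $\Phi\ge0$ satisfies
\[
\tilde\Q[\Phi(\gamma)e^{-W\partial_r}]\le e^{C\ell^2D(r)}\,\E_1[\Phi(\gamma)R_B(f_\gamma)].
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
Let $I=\{i:Y_i\in B\}$, $J=I^c$ and $\gamma'=\Gamma_{r+\rho}-\Gamma_{r-\rho}$. On $B$ we have $\tilde f_\Gamma\le f_\gamma$. On $B^c$ we have $\tilde f_\Gamma\le\tilde f_{\gamma'}+f_{\Gamma-\gamma}$. Under $\PP_n$, $\Gamma-\gamma$ is independent of $\gamma$, so
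\[
\E_n\Big[\prod_{i\in J}\tilde f_\Gamma(Y_i)\Bigm|\gamma\Big]\le Z_J(\tilde f_{\gamma'}).
\]
Lemma~\ref{lem:insert}(c) and \eqref{eq:harris} now give
\[
\tilde\Q[\Phi(\gamma)e^{-W\partial_r}]\le Z_I^{-1}\E_n\Big[\Phi(\gamma)1\{|\gamma|\le2\}\,e^{n\int_{B^c}f_\gamma}\prod_{i\in I}f_\gamma(Y_i)\Big].
\]
The data outside $B$ no longer appear. The density of the $\PP_n$-law of $\gamma$ with respect to its $\PP_1$-law is at most $n^\alpha e^{-(n-1)|\gamma|}$, and $|\gamma|=\int f_\gamma$. So the right side is at most
\[
e^2n^\alpha Z_I^{-1}\E_1[\Phi(\gamma)\mathcal L_B(f_\gamma)].
\]
It remains to show that $Z_I\ge e^{-C\ell^2D}\mathcal L_B(\bar f_0)$, where $D=D(r)$.

Take near minimizers in the definition of $D_{k'}$ for finitely many blocks carrying nearly all of $P_0(B)$, and add them. This shows that
\begin{equation}
\inf_v\{S(v)+nH^2(f_01_B,g(v))\}\le D .
\label{eq:subadd}
\end{equation}
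Choose $v$ for which the braces are at most $2D$, and put $u=g(v)+n^{-2}m$. Then $\int v\le6$, $n\int_{B^c}g(v)\le2D$ and $nH_B^2(u,\bar f_0)\le CD$. By Lemma~\ref{lem:insert}(a) and (b),
\[
\prod_{i\in I}u(Y_i)\le Z_I(u)\le\exp\Big(n\int_Bu+CD\Big)Z_I,
\]
that is, $Z_I\ge e^{-CD}\mathcal L_B(u)$.

Let $t=1/\ell$ and $x=\bar f_0/u\le n^{A_0+2}$. We have
\[
x^{1+t}-(1+t)x+t\le C(\sqrt x-1)^2 .
\]
Indeed, for $x\le4$ the left side is at most $t(x-1)^2$, since $x^t\le1+t(x-1)$. For $x>4$ it is at most $e^{A_0+2}x$. Thus \eqref{eq:poisson} gives $\bar ER_B(u)^{-t}\le e\sqrt n\,e^{CD}$. By Markov's inequality, $R_B(u)\ge e^{-C\ell^2D}$ outside a set of $\bar P$-measure at most $n^{-3}$.
\end{proof}

\emph{The cost of the atoms near $B_k$.} Apply Lemma~\ref{lem:decouple} with $\Phi=e^{\cost/\ell}$. By Fubini's theorem, \eqref{eq:poisson} with $s=1$, and \eqref{eq:expcost}, we have $\bar E\,\E_1[\Phi(\gamma)R_B(f_\gamma)]\le n^C$. Markov's inequality shows that, outside a set of $\mathbb M$-measure at most $2n^{-3}$,
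\begin{equation}
\cost(\Gamma_{r+\rho})\le W\ell\,\{\cost(\Gamma_{r+\rho})-\cost(\Gamma_{r-\rho})\}+C_2\ell^3D(r)
\label{eq:hole}
\end{equation}
for a constant $C_2$. The case $r=\infty$ gives $\cost(\Gamma)\le n^2$.

Next use \eqref{eq:hole} with $r=(2j+1)\rho$ for $1\le j\le j_*=\lceil2W\ell^2\rceil$. These radii are at most $C\ell^{6p+4}\le\Lambda_n$, so $D(r)\le D_k^+$. In terms of $x_j=\cost(\Gamma_{2j\rho})-C_2\ell^3D_k^+$ we obtain $x_{j+1}\le W\ell(x_{j+1}-x_j)$, or
\[
x_j\le\Big(1-\frac1{W\ell}\Big)x_{j+1}.
\]
Iterating gives $x_1\le e^{-2\ell}n^2=1$. Hence, outside a set of $\mathbb M$-measure at most $2(j_*+1)n^{-3}$,
\begin{equation}
\cost(\Gamma_{2\rho})\le V:=(C_2+1)\ell^3D_k^+ .
\label{eq:V}
\end{equation}

\emph{From cost to distance.} We claim that there is a set $\mathcal U$ of at most $e^{CV}$ functions such that, whenever $|\gamma|\le2$ and $\cost(\gamma)\le V$, some $u\in\mathcal U$ satisfies
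\begin{equation}
f_\gamma\le u,\qquad n\int(u-f_\gamma)\le V .
\label{eq:bracket}
\end{equation}
Give a heavy atom the level $s=\lceil\log(n\kappa)\rceil$. By Lemma~\ref{lem:kernel}(b), a fixed grid of at most $e^{Cs}$ points meets $U_\theta$ for every $\theta$ of level $s$. Replace $\theta$ by a grid point $\theta'\in U_\theta$, and round $(1+n^{-2})w$ up to a multiple $w'$ of $n^{-2}$. Then $wK_\theta\le w'K_{\theta'}$ and $w'\le w+3n^{-2}$, and there are at most $e^{Cs}$ possible pairs $(w',\theta')$.

By \eqref{eq:heavy} there are at most $V$ heavy atoms, and their levels sum to at most $2V$. There are at most $4^V$ sequences of levels with this property. So the functions $u=\sum w'K_{\theta'}+n^{-3}Vm$, with the sum over heavy atoms, prove the claim.

Now take $r=\rho$, so that $B=B(\rho)$ and $\gamma=\Gamma_{2\rho}$. Let $\Phi$ be the indicator of
\[
|\gamma|\le2,\qquad\cost(\gamma)\le V,\qquad nH_B^2(f_\gamma,\bar f_0)>32WV .
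\]
If $\Phi(\gamma)=1$, the function in \eqref{eq:bracket} has $nH_B^2(u,\bar f_0)\ge8WV$ and $R_B(f_\gamma)\le e^VR_B(u)$. For each such $u$, \eqref{eq:poisson} with $s=1/2$ gives
\[
\bar P\{R_B(u)>e^{-4WV}\}\le e\sqrt n\,e^{-2WV}.
\]
The union of these events over $\mathcal U$ has measure at most $n^{-3}$. Outside it and the exceptional set of Lemma~\ref{lem:decouple}, using $\partial_\rho\le V$ when $\Phi=1$, we get
\[
\tilde\Q[\Phi(\gamma)]\le\exp(WV+C\ell^2D_k^++V-4WV)\le n^{-3}.
\]
Together with \eqref{eq:V}, this shows that $nH_B^2(f_\gamma,\bar f_0)\le C\ell^{6p+4}D_k^+$ outside a set of $\mathbb M$-measure at most $(2j_*+5)n^{-3}$.

\emph{Conclusion.} By \eqref{eq:trunc}, $H_B^2(f_\Gamma,f_\gamma)\le\int_Bf_{\Gamma-\gamma}\le4pe^{-\ell^2/2}$. Also $H^2(f,f_\Gamma)=(|\Gamma|^{1/2}-1)^2\le\ell^2/n$ and $H^2(\bar f_0,f_0)\le n^{-3}$. Since $B_k\subseteq B$ and $D_k^+\ge1$, the triangle inequality gives the bound in $(i)$ for this $k$. At most $n$ blocks have $nP_0(B_k)\ge1$. So $(i)$ fails with expected posterior probability at most $(2j_*+8)n^{-2}\le1/n$.

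For $(ii)$, write $\|f-f_0\|=2\sum_k\int_{B_k}(f_0-f)_+$. If $nP_0(B_k)\ge1$, bound the integral by $2P_0(B_k)^{1/2}H_{B_k}(f,f_0)$ and use $(i)$. Otherwise $D_k=nP_0(B_k)$, and the integral is at most $P_0(B_k)=\{P_0(B_k)D_k/n\}^{1/2}$.

For $(iii)$, apply $(i)$ to the partition with a single block. Its difficulty is at most $\sum_kD_k$ by \eqref{eq:subadd} with $r=\infty$. This adds $1/n$ to the probability of failure.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
The event $\{H_{B_k}(f_\Gamma/|\Gamma|,f_0)\le\epsilon,\ 1\le|\Gamma|\le2\}$ has $\PP_1$-probability at least $ce^{-n\epsilon^2}$. By \eqref{eq:expcost} it contains a measure $\Gamma$ with $\cost(\Gamma)\le V:=C\ell^2n\epsilon^2$. Delete its light atoms, which have total weight at most $n^{-3}V$. Replace each heavy $\phi_\theta$ by the sum from Lemma~\ref{lem:kernel}(c) with $E=B_k$, which is within $2/n$ of $\phi_\theta1_{B_k}$ in $L_1$. After division by $|\Gamma|$ we have a Gaussian sum $v$ with
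\[
S(v)\le C\ell^{6p}V,\qquad H^2(f_01_{B_k},g(v))\le2\epsilon^2+2(n^{-3}V+2/n).
\]
Hence $D_k\le C\ell^{6p+2}n\epsilon^2\le\Lambda_nn\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
Put $d_k=n\pi_k\epsilon_k^2$ and $e_k=g(1_{Q_k})$. Every $f_0\in\mathcal F(\pi,\beta,L)$ satisfies $\pi_ke_k/L\le f_0\le L\pi_ke_k$ on $B_k$. The next lemma is also used for Theorem~\ref{th:adapt}.

\begin{lemma}\label{lem:poly}
Let $n\pi_k>1$ and $\bar s=\lceil\max_j\beta_j\rceil$. The cube $Q_k$ has a grid partition into at most $Cd_k$ congruent boxes with the following property. For each $f_0\in\mathcal F(\pi,\beta,L)$ there is $q^*$, zero off $Q_k$ and equal on each box to a nonnegative combination of its tensor Bernstein polynomials of degree $\bar s$, such that $|f_0-g(q^*)|\le C\pi_k\epsilon_ke_k$ on $B_k$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
In the coordinates with $N_{j,k_j}\le\epsilon_k^{-1/\beta_j}$, cut along the cells and replace $u_k$ by its average over the cells. This preserves $f_0$, the bounds on $u_k$, and the H\"older conditions in the remaining coordinates. Cut each remaining side into $\lceil C_3\epsilon_k^{-1/\beta_j}\rceil$ equal parts, where $C_3\ge1$. By \eqref{eq:root} there are at most $Cd_k$ boxes.

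On a box, let $\mathcal I_j$ be polynomial interpolation in coordinate $j$ at $\bar s+1$ equally spaced interior nodes. Its operator norm on bounded functions depends only on $\bar s$. We have $\mathcal I_ju_k=u_k$ in an averaged coordinate, and $|u_k-\mathcal I_ju_k|\le C\epsilon_k$ in the others by Taylor's theorem. Telescoping gives $|u_k-\mathcal I_1\cdots\mathcal I_pu_k|\le C\epsilon_k$. Let $q^*$ be $\pi_k$ times this interpolant, translated to $Q_k$.

The Bernstein coefficients of the interpolant are fixed linear functions of the nodal values, and all equal one when the nodal values do. They therefore differ from a value of $u_k$ by at most a constant, depending only on $p$ and $\bar s$, times the oscillation of $u_k$ on the box. That oscillation is at most $L\sum_jC_3^{-\min(1,\beta_j)}$, and $u_k\ge1/L$. So the coefficients are positive for large $C_3$.
\end{proof}

To prove $(v)$, estimate $f_0$ by zero on $B_k$ if $n\pi_k\le1$. Both the $L_1$ loss and the squared Hellinger loss there are at most $L\pi_k$.

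If $n\pi_k>1$, consider the subspace of $L_2(e_k\mu)$ formed by the functions $g(q)/e_k$, where $q$ is piecewise polynomial of coordinate degree $\bar s$ on the partition of Lemma~\ref{lem:poly}. Its dimension is at most $Cd_k$. Let $(\varphi_l)$ be an orthonormal basis, extended by zero off $B_k$, and put $\hat u=\sum_l\{n^{-1}\sum_i\varphi_l(Y_i)\}\varphi_l$. Each coefficient has variance at most $L\pi_k/n$, so
\[
E_{f_0}\int_{B_k}(\hat u-f_0/e_k)^2e_k\,d\mu\le C\pi_k^2\epsilon_k^2+C\pi_kd_k/n\le C\pi_k^2\epsilon_k^2 .
\]
Since $f_0/e_k\ge\pi_k/L$, the estimate $\hat u_+e_k$ has $L_1$ risk at most $C\pi_k\epsilon_k$ and squared Hellinger risk at most $C\pi_k\epsilon_k^2$ on $B_k$. Summing over $k$ and normalizing proves $(v)$. If the sum is zero, any density may be used instead.

For $(iv)$ we use Assouad's method \citep[Chapter~2]{tsy}, with bumps aligned to the cells as in \citet{np}. Keep finitely many $k$ with $\pi_k>0$ that account for at least half of both $\varepsilon_{1,n}$ and $\varepsilon_{H,n}^2$. For each such $k$ put $M_j=\lfloor\min\{N_{j,k_j},\epsilon_k^{-1/\beta_j}\}\rfloor$. Divide a continuous side of $Q_k$ into $M_j$ equal intervals. On a discrete side take $M_j$ disjoint runs of $\lfloor N_{j,k_j}/M_j\rfloor$ cells. All these intervals have lengths in $[1/(2M_j),1/M_j]$. Their products $E$ have volume $|E|\le2^p/d_k$ and together cover at least $2^{-p}$ of $Q_k$.

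Fix a nonzero smooth function $\varphi\ge0$ with support in $(0,1)$. Starting from $u_k=1$, add on each $E$ the function
\[
\pm c_2\,\epsilon_k\,\varphi'(x_1)\prod_{j\ge2}\varphi(x_j),
\]
where $x$ is the coordinate rescaled from $E$ to the unit cube. These functions have integral zero. Their sum has sections of H\"older norm at most $Cc_2\epsilon_kM_j^{\beta_j}\le Cc_2$. So for small $c_2$ every choice of signs gives a member of the class.

The first coordinate is continuous, and the other factors are nonnegative. Thus $g$ preserves the $L_1$ norm of each perturbation, and changing the sign on $E$ moves the observed density by $a_E\asymp c_2\pi_k\epsilon_k|E|$ in $L_1$. The change in squared Hellinger distance is $a_E'\asymp c_2^2\pi_k\epsilon_k^2|E|$. Here the upper bound is inherited from the latent densities, and the lower bound follows from the Cauchy--Schwarz inequality $a_E^2\le4\pi_k|E|a_E'$.

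For small $c_2$ we have $na_E'\le1/4$, so the two laws of $Y$ are within total variation distance $1/2$. Under uniform random signs, any rule therefore gets each sign wrong with probability at least $1/4$. Given $\hat f$, choose on each $E$ the sign whose density is closer to $\hat f$ in $L_1$ on the image of $E$. These images are disjoint, so
\[
\|\hat f-f_0\|\ge\tfrac12\sum_Ea_E1\{\text{the sign on $E$ is wrong}\}.
\]
The last sum, divided by $\sum_Ea_E\asymp\varepsilon_{1,n}$, lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/8$, which proves the first bound. The second follows in the same way from the Hellinger distance, with $a_E'$ in place of $a_E$ and $1/4$ in place of $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:adapt}]
Since $f_0^*\le L\pi_k$ on $Q_k$, condition \eqref{eq:moment} holds uniformly over the class, with a larger constant. We first show that
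\begin{equation}
D_k\le C\ell^{6p+1}d_k .
\label{eq:Dk}
\end{equation}
If $n\pi_k\le1$, then $D_k\le nP_0(B_k)\le Ld_k$. Otherwise $1\le d_k\le n$ and $|k|\le(C_0n)^{1/\nu}$. The function $q^*$ of Lemma~\ref{lem:poly} has $nH^2(f_01_{B_k},g(q^*))\le Cd_k$, and its boxes have sides between $1/(Cn)$ and $1$.

By Lemma~\ref{lem:psi} with $\eta=n^{-2}$, the function $\psi_s(x)\psi_{\bar s-s}(1-x)$ is within $C\eta$ of $x^s(1-x)^{\bar s-s}1_{[0,1]}(x)$ in $L_1(\R)$. Rescale it to a side of a box. It becomes a positive combination of at most $C\ell^6$ normal densities, with variances at least $n^{-C}$, and the relative $L_1$ error remains at most $C\eta$.

Delete the terms whose mean is outside that side or whose standard deviation exceeds $\bar\sigma/2$. Each deleted term has at least a fixed fraction of its mass outside the side, whereas the whole sum has relative mass at most $C\eta$ there. So the relative error is still at most $C\eta$.

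Take products over the coordinates and sum with the nonnegative coefficients of $q^*$. We obtain a Gaussian sum $v$ with $\int|v-q^*|\le C\eta$. It has at most $Cd_k\ell^{6p}$ terms, all with $\kappa\le n^C$. This proves \eqref{eq:Dk}. Since $\sum_kd_k/n=\varepsilon_{H,n}^2$, the Hellinger rate follows from $(iii)$.

For the $L_1$ rate, note from \eqref{eq:root} that
\[
d_k=\min\Big[n\pi_k,\ \inf_{0<\epsilon\le1}\max\Big\{n\pi_k\epsilon^2,\ \prod_j\min(N_{j,k_j},\epsilon^{-1/\beta_j})\Big\}\Big].
\]
This expression is nondecreasing in $\pi_k$ and in each $N_{j,k_j}$. It grows by a factor at most $\lambda^p$ when all $N_{j,k_j}$ are multiplied by $\lambda\ge1$. So if $|k'-k|_\infty\le\Lambda_n$ and $\pi_{k'}\le\pi_k$, then $d_{k'}\le(1+\Lambda_n)^{c_1p}d_k$. If instead $\pi_{k'}>\pi_k$, then $\pi_kd_{k'}\le\pi_{k'}d_{k'}$. In both cases
\[
(\pi_kd_{k'}/n)^{1/2}\le(1+\Lambda_n)^{c_1p/2}(\pi_k\epsilon_k+\pi_{k'}\epsilon_{k'}).
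\]
Using $P_0(B_k)\le L\pi_k$, \eqref{eq:Dk} and the subadditivity of the square root, the right side of $(ii)$ is at most
\[
C(\Lambda_n\ell^{6p+1})^{1/2}(1+\Lambda_n)^{c_1p/2}(2\Lambda_n+1)^p\,\varepsilon_{1,n}.
\]
The factor in front of $\varepsilon_{1,n}$ is at most $\ell^t$ for large $n$, with $t$ depending only on $p$ and $c_1$.
\end{proof}

\end{document}
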